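# Burn-in Versus Relaxation for Data Augmentation on Finite Sample Spaces

Claude

*Autonomous unpublished manuscript*

Key phrases. Data Augmentation, Mixing Time, Spectral Gap, Fraction of Missing Information, EM Algorithm.

AMS Subject Classifications. 60J10, 62F15, 65C05.

Running Title. Burn-in for Data Augmentation.

## 1. Introduction.

Rosenthal [R] studied the Data Augmentation algorithm of Tanner and Wong [TW] in the following setting. A die with $K$ faces and unknown probabilities is rolled $n$ times, and each roll is reported through a known noisy channel. The algorithm samples the posterior of the probabilities by repeatedly imputing the true rolls. With the channel and the observed frequencies held fixed, and under further conditions on them, he obtained convergence from every starting point in $O(\log n)$ steps. His argument follows a deterministic dynamical system until it comes within $1/\sqrt n$ of a stable fixed point. The logarithm is the cost of this journey, since near the fixed point the chain forgets its position in a bounded number of steps.

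We ask how expensive the journey can be, compared with the speed of the chain at equilibrium. The burn-in needed from the worst start is the mixing time $t_{\rm mix}$. The speed at equilibrium is measured by the relaxation time $t_{\rm rel}$, the reciprocal of the spectral gap. A smaller time $\tau\le t_{\rm rel}$ can be read off from the lag-one autocorrelations of linear functions. The number $1-1/\tau$ is the Bayesian fraction of missing information, a standard guide to the speed of Data Augmentation (see [LWK], [vDM]). The picture in [R] suggests that $t_{\rm mix}/t_{\rm rel}$ should be at most logarithmic. The general bound for reversible chains allows it to be of order $n$, even for a coin.

Our main result is that, with a uniform prior, for every $n$, every $K$, every channel and every data set,

$$t_{\rm mix}\ \le\ C\,\min\big\{K^{7/2}\tau^2,\ \ K\sqrt{n\tau},\ \ n\big\}\,\log n ,$$

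where $C$ is an absolute constant. Thus for fixed $K$ the burn-in is at most the *square* of the relaxation time, times Rosenthal's logarithm. The dependence on $\tau$ and $n$ is sharp up to the logarithm, even if $\tau$ is replaced by $t_{\rm rel}$. For a four-sided die, one can have $t_{\rm rel}=n^{\alpha+o(1)}$ and $t_{\rm mix}=n^{\beta+o(1)}$ if and only if

$$0\le\alpha\le\beta\le\min\{2\alpha,\ (1+\alpha)/2\}.$$

So the ratio $t_{\rm mix}/t_{\rm rel}$ can be as large as $n^{1/3}$, and the exponent $1/3$ cannot be exceeded. For a coin the ratio is always $O(\log n)$. The third term of the minimum shows that $O(n\log n)$ steps suffice however many faces the die has. These results come from a two-sided estimate of $t_{\rm mix}$ in terms of the likelihood alone.

Earlier work on this chain and its relatives treats particular regimes. The chain for an uninformative coin is diagonalized in [DKS]. Kamatani [Ka] found a diffusion limit, on the time scale $\sqrt n$ or slower, for the stationary chain when $K=2$ and the true parameter is on the boundary. Ascolani and Zanella [AZ] give bounds from warm or suitably chosen starts for regular hierarchical models. For the single-site collapsed sampler, Jonasson [J] obtains sharp asymptotics for fixed identifiable multinomial mixtures, and [AMZ] obtains a scaling limit in the uninformative case. Sahu and Roberts [SR] relate the rates of the Gibbs sampler and the EM algorithm through Gaussian approximation. We know of no earlier estimate of the burn-in that is uniform over channels and data. Our term $\sqrt{n\tau}$ has a Euclidean analogue in Lee and Vempala's bound on the log-Sobolev constant of a log-concave measure in terms of its diameter [LeV]. The term $\tau^2$ does not follow from log-concavity alone, and its proof uses the positivity of the channel.

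Section 2 fixes the notation and proves two lemmas which take the place of the minorization lemma of [R]. Section 3 estimates the mixing time by the growth of the likelihood, and compares it with the convergence time of the dynamical system. Section 4 proves the main bound. Section 5 constructs the four-sided examples.

## 2. Preliminaries.

Let $n,K\ge2$. Let $X_1,\dots,X_n$ be independent with unknown law $\theta$ on $\{1,\dots,K\}$, and give $\theta$ the uniform prior. We observe $Y_1,\dots,Y_n$, where $P(Y_i=b\mid X_i=a)=p_{ab}$. The data enter only through $w_{ia}=p_{aY_i}$. We allow $(w_{ia})$ to be any nonnegative array without a zero row, so all mixtures with $K$ known components are included. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

It is convenient to work with $x=n\theta$, which lies in $\Sigma=\{x\ge0:\sum_a x_a=n\}$. Put $\ell_i(x)=\sum_a w_{ia}x_a$. The posterior $\mu$ has density proportional to $\prod_i\ell_i$ on $\Sigma$. Fix a maximizer $y$ of this product, and rescale the rows of $w$ so that $\ell_i(y)=1$. Then $\mu$ has density proportional to $e^{-U}$, where $U=-\sum_i\log\ell_i$ is convex and nonnegative.

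The optimality conditions at $y$ say that $s_a=1-\sum_i w_{ia}$ is nonnegative, and vanishes when $y_a>0$. Hence

$$U(x)=\sum_i\phi(\ell_i(x))+\sum_a s_ax_a,\qquad \phi(r)=r-1-\log r. \tag{1}$$

One step of the algorithm, from a point $x$ with $U(x)<\infty$, has two parts.

(a) Choose $Z=(Z_1,\dots,Z_n)$ with independent coordinates and $P(Z_i=a)=q_{ia}(x)=w_{ia}x_a/\ell_i(x)$. Call this law $Q(x,\cdot)$.

(b) Let $S_a$ be the number of $i$ with $Z_i=a$. Choose the new point $x'$ so that $x'/n$ has the Dirichlet law $\mathcal D(S_1+1,\dots,S_K+1)$. Call the law of $x'$ by the name $B_Z$.

The resulting kernel $P$ is self-adjoint and nonnegative on $L^2(\mu)$. The successive values of $Z$ form a finite reversible chain with the same nonzero eigenvalues, whose stationary law we call $\pi$.

Let $t_{\rm mix}$ be the least $k$ with $\sup_x\|P^k(x,\cdot)-\mu\|\le1/4$ in total variation. Let $t_{\rm rel}$ be the reciprocal of the spectral gap. With $x\sim\mu$ and $Z\sim Q(x,\cdot)$,

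$$t_{\rm rel}=\sup_f\frac{{\rm Var}\,f(x)}{E\,{\rm Var}(f(x)\mid Z)} .$$

Define $\tau$ by the same supremum over linear functions which are not constant on $\Sigma$. Then $1\le\tau\le t_{\rm rel}\le Ct_{\rm mix}$. The last inequality holds because the second eigenvalue of $P^{t_{\rm mix}}$ is at most $1/2$.

We write ${\rm KL}$ for the relative entropy of probability measures. For nonnegative vectors we put

$$H(u,v)=\sum_a(\sqrt{u_a}-\sqrt{v_a})^2,\qquad D(u,v)=\sum_a\Big(u_a\log\frac{u_a}{v_a}-u_a+v_a\Big).$$

Then $\sqrt H$ is a metric, $H$ is jointly convex, $H\le D$, and $H\le 2n$ on $\Sigma$. For nonnegative numbers,

$$\frac{(u-v)^2}{2(u+v)}\le(\sqrt u-\sqrt v)^2\le\frac{(u-v)^2}{u+v}\le|u-v|. \tag{2}$$

The distance seen by the algorithm is given by $d(x,x')^2=\sum_iH(q_i(x),q_i(x'))$. It satisfies

$$d(x,x')^2\le2n,\qquad d(x,y)^2\le4H(x,y). \tag{3}$$

To see the second bound, let $u=(\sqrt{w_{ia}x_a})_a$ and $v=(\sqrt{w_{ia}y_a})_a$. Since $v$ is a unit vector, $|u/|u|-v|\le2|u-v|$. Now square, sum over $i$, and use $\sum_iw_{ia}\le1$.

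We shall often restrict to a segment $x(t)$, $0\le t\le1$, parametrized affinely. Let $J(t)$ be the Fisher information about $t$ in $Q(x(t),\cdot)$. If $A$ is a set of values of $Z$ and $g(t)=Q(x(t),A)$, then the Cauchy–Schwarz inequality gives $|g'|\le\sqrt J$.

Suppose that $p$ is a log-concave density, smooth and positive on $(0,1)$, with distribution function $F$. Then $F$ and $1-F$ are log-concave. At a point $t$ with $F(t)\le1/2$, put $L=\log(1/F)$, $b=tp/F$ and $\eta=(1-t)b$. We have

$$tp'/p\le b,\qquad \eta\ge tL,\qquad \eta\ge1/4. \tag{4}$$

The first inequality is $(\log F)''\le0$. The second comes from evaluating at $1$ the tangent to $\log F$ at $t$. Evaluating at $0$ the tangent to $\log(1-F)$ gives $b\ge1/2$, and this together with the second inequality gives the third.

Our first lemma is a conductance bound which improves for small sets. Bounds of this kind for convex bodies appear in [LK] and [KLM], and isoperimetry is applied to other Data Augmentation chains in [LZ]. We use the localization lemma in the following form ([KLS], Corollary 2.4).

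*If $f_1,f_2$ are continuous on a compact convex body in $\mathbf R^j$, with $\int f_1>0$ and $\int f_2=0$, then there are a segment $x(t)$ in the body and a nonnegative affine function $l$ on $[0,1]$ such that $\int_0^1f_1(x(t))\,l(t)^{j-1}dt>0$ and $\int_0^1f_2(x(t))\,l(t)^{j-1}dt=0$.*

**Lemma 1.** *Let $\Omega$ be a nonempty open convex subset of the interior of $\Sigma$, with $d$-diameter at most $R$, where $R\ge2$. Let $\mu_\Omega$ be $\mu$ conditioned on $\Omega$, and put*

$$I(\alpha)=\alpha\,\min\big\{1,\ \sqrt{\log(1/\alpha)}\,/R\big\}.$$

*If $g=Q(\cdot,A)$ and $\alpha=\int g\,d\mu_\Omega$, then*

$$\int g(1-g)\,d\mu_\Omega\ \ge\ c\,I(\min\{\alpha,1-\alpha\}).$$

**Proof.** We may assume that $0<\alpha\le1/2$. By exhausting $\Omega$, we may also assume that its closure lies in the interior of $\Sigma$. Note that on $(0,1/2]$ the function $I$ increases and $I(\alpha)/\alpha$ is nonincreasing.

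Suppose the conclusion fails for some $c\le1/6$. Apply localization to $e^{-U}(cI(\alpha)-g(1-g))$ and $e^{-U}(g-\alpha)$. We obtain a segment and a density $p(t)\propto l(t)^{K-2}\prod_i\ell_i(x(t))$ such that

$$\int gp=\alpha,\qquad \epsilon:=\int g(1-g)p<cI(\alpha).$$

We first show that along this segment

$$\sqrt J\ I(\min\{F,1-F\})\le Cp. \tag{5}$$

By symmetry it suffices to consider $t$ with $F(t)\le1/2$. We use the notation of (4).

Let $h_i=H(q_i(x(0)),q_i(x(1)))$, so that $h_i\le2$ and $\sum_ih_i\le R^2$. We have

$$q_i(x(t))=(1-\lambda_i)\,q_i(x(0))+\lambda_i\,q_i(x(1)),\qquad \lambda_i=\frac{t\,\ell_i(x(1))}{\ell_i(x(t))},\qquad \lambda_i'=\frac{\lambda_i(1-\lambda_i)}{t(1-t)}.$$

Since $\lambda(1-\lambda)(\sqrt u+\sqrt v)^2\le(1-\lambda)u+\lambda v$, the information about $\lambda_i$ in $Z_i$ is at most $h_i/(\lambda_i(1-\lambda_i))$. Therefore

$$t^2(1-t)^2J\le\sum_ih_i\lambda_i .$$

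Write $\lambda_i=t+(1-t)\beta_i$, where $\beta_i=t\,\frac{d}{dt}\log\ell_i(x(t))$. Let $G(v)=\sum_{\beta_i>0}\phi(1+\beta_iv)$, which is convex and vanishes at $0$. In $\log p$, keep the terms with $\beta_i>0$ exactly and bound the others by their tangents. By (4) this gives

$$p(t+tv)\le p(t)\,e^{bv-G(v)},\qquad v\ge0 .$$

Put $v_0=L/(2b)$. If $G(v_0)>2L$, then $G(v)\ge4bv$ for $v\ge v_0$, and so

$$e^L-1=\frac{1-F}{F}\le b\int_0^\infty e^{bv-G(v)}dv\le e^{L/2}-1+\frac13 .$$

This is impossible for $L\ge\log2$. Hence $G(v_0)\le2L$.

As $\phi(1+u)\ge u/4$ for $u\ge1$, those $\beta_i$ which are at least $1/v_0$ have sum at most $16b$. Thus $\sum_i h_i\beta_i\le32b+R^2/v_0$. Using (4) again,

$$\sum_ih_i\lambda_i\le tR^2+\eta\,(32+2R^2/L)\le C\eta^2(1+R^2/L).$$

So $J\le C(p/F)^2(1+R^2/L)$, which is (5).

For $u\in\{1/3,2/3\}$ we have $|1_{\{g>u\}}-g|\le3g(1-g)$. Since $\epsilon<\alpha/6$, the sets $\{g>2/3\}$ and $\{g\le1/3\}$ each have $p$-measure at least $\alpha/2$. Both therefore meet the interval $\{\alpha/8\le F\le1-\alpha/8\}$. On that interval $|g'|\le Cp/I(\alpha)$, by (5). It follows that

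$$\frac13\le\frac{C}{I(\alpha)}\int_{\{1/3\le g\le2/3\}}p\ \le\ \frac{C\epsilon}{I(\alpha)} .$$

This is a contradiction if $c$ is small enough. ∎

The next lemma turns this into convergence. The chain is allowed to leave $\Omega$, provided that it spends most of its time there.

**Lemma 2.** *Let $\Omega$ and $R$ be as in Lemma 1, and let $\rho_k=\rho_0P^k$. There is an absolute constant $C_0$ such that, if*

$$N\ge C_0\big(R^2\log R+{\rm KL}(\rho_0\|\mu)\big),\qquad \mu(\Omega^c)\le\frac1{20},\qquad \frac1N\sum_{k=1}^N\rho_k(\Omega^c)\le\frac1{40},$$

*then $\|\rho_N-\mu\|\le1/8$.*

**Proof.** Let $\Lambda(u)=\min\{R^2,\max\{1,\log u\}\}$. Define $\Phi$ and $\psi$ on $[0,\infty)$ by

$$\Phi''(u)=\frac1{(1+u)\Lambda(u)},\qquad \psi'(u)=\frac1{\sqrt{\Lambda(u)}},\qquad \Phi(0)=\Phi'(0)=\psi(0)=0 .$$

For $u\le v$,

$$\delta(u,v):=\frac{\Phi(u)+\Phi(v)}2-\Phi\Big(\frac{u+v}2\Big)\ge\frac{(v-u)^2}{8(1+v)\Lambda(v)} .$$

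Also $\psi(v)\le Cv/\sqrt{\Lambda(v)}$, as one sees for $v\ge1$ by splitting the integral at $\sqrt v$. Since $\psi$ is concave, $\psi(v)-\psi(u)\le(v-u)\psi(v)/v$. Hence

$$(\psi(v)-\psi(u))^2\le C(1+u+v)\,\delta(u,v). \tag{6}$$

Let $f_k=d\rho_k/d\mu$ and $\mathcal E_k=\int(\Phi(f_{k-1})-\Phi(f_k))\,d\mu\ge0$. Since $\Phi'(u)\le C\log R+R^{-2}\log(1+u)$,

$$R^2\sum_k\mathcal E_k\le R^2\int\Phi(f_0)\,d\mu\le C\big(R^2\log R+{\rm KL}(\rho_0\|\mu)\big). \tag{7}$$

Let $x\sim\mu$, and let $Z,Z'$ be conditionally independent with law $Q(x,\cdot)$. Put $h(Z)=E[f_{k-1}(x)\mid Z]$, so that $f_k(x)=E[h(Z)\mid x]$. Jensen's inequality gives $\mathcal E_k\ge E\,\delta(h(Z),h(Z'))$. By (6) and the Cauchy–Schwarz inequality,

$$E\,|\psi(h(Z))-\psi(h(Z'))|\le C\sqrt{\mathcal E_k}.$$

The left side equals $2\int_0^\infty\psi'(u)\int g_u(1-g_u)\,d\mu\,du$, where $g_u=Q(\cdot,\{h>u\})$.

Let $\alpha(u)$ be the smaller of $P(h(Z)>u\mid x\in\Omega)$ and $P(h(Z)\le u\mid x\in\Omega)$. By Markov's inequality $\alpha(u)\le\min\{1/2,2/u\}$, so $\psi'(u)I(\alpha(u))\ge c\,\alpha(u)/R$. Let $M$ be a median of $h(Z)$ given $x\in\Omega$. Then Lemma 1 yields

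$$\int_\Omega|f_k-M|\,d\mu\le E\big[\,|h(Z)-M|\ \big|\ x\in\Omega\big]=\int_0^\infty\alpha(u)\,du\le CR\sqrt{\mathcal E_k}.$$

At least half of the times $k\le N$ have $\rho_k(\Omega^c)\le1/20$. If $C_0$ is large, then by (7) one of them also has $\int_\Omega|f_k-M|\,d\mu\le1/20$. For that $k$ we get $|M-1|\,\mu(\Omega)\le2/20$, and so $\int|f_k-1|\,d\mu\le5/20$. The total variation distance does not increase afterwards. ∎

## 3. The mixing time and the growth of the likelihood.

The quantity that governs the burn-in is

$$T=1+\sup_{x\in\Sigma}\frac{H(x,y)}{K+U(x)} .$$

It is large when some point is far from the maximizer in Hellinger distance but loses little likelihood.

**Theorem 3.** *For every $n$, $K$, channel and data set,*

$$c\,T\ \le\ t_{\rm mix}\ \le\ C\min\{KT,\ n\}\,\log n .$$

For the upper bound we use the dynamical system of [R]. In our coordinates it is $e_a(x)=\sum_iq_{ia}(x)$, which is the EM iteration. Csiszár and Tusnády [CT] showed that it decreases $D(y,\cdot)$. The next lemma says that the randomness of Data Augmentation costs at most $K$ in their inequality, even next to the boundary.

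**Lemma 4.** *Let $x$ be interior to $\Sigma$, and let $x'\sim P(x,\cdot)$. Then*

$$D(y,e(x))\le D(y,x)-U(x),\qquad E\,D(y,x')\le D(y,x)-U(x)+K .$$

**Proof.** If $y_a>0$ then $\sum_iw_{ia}=1$, so

$$\log\frac{e_a(x)}{x_a}=\log\sum_i\frac{w_{ia}}{\ell_i(x)}\ge-\sum_iw_{ia}\log\ell_i(x).$$

Multiplying by $y_a$ and summing gives the first inequality.

Let $\Psi$ be the digamma function, and recall that $0\le\log r-\Psi(r)\le1/r$. We have $E[\log x_a'\mid Z]=\log n+\Psi(S_a+1)-\Psi(n+K)$. The count $S_a$ is a sum of independent indicators with total mean $m=e_a(x)$, so $E(1-v)^{S_a}\le e^{-mv}$ for $0\le v\le1$. Hence, if $y_a>0$,

$$E\,\Psi(S_a+1)\ge\Psi(1)+\int_0^1\frac{1-e^{-mv}}v\,dv=\log m+\int_m^\infty\frac{e^{-v}}v\,dv\ge\log m .$$

Thus $E\log x_a'\ge\log e_a(x)-K/n$, and the second inequality follows. ∎

For the lower bound we show that the chain must lose entropy in order to move. The idea of bounding distance by entropy dissipation is due to Otto and Villani [OV]. The same choice of initial distribution gives a second estimate, needed in Section 4.

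**Lemma 5.** *For every $x\in\Sigma$,*

$$\text{(i)}\quad H(x,y)\le C\,t_{\rm mix}\,(K+U(x)),\qquad\qquad\text{(ii)}\quad H(x,y)\le C\,\tau\,(K+U(x))^2 .$$

**Proof.** Let $\bar x$ be the mean of $\mu$. It suffices to prove both bounds with $H(x,\bar x)$ on the left, since we may then apply them to $x$ and to $y$. Assume $U(x)<\infty$, and let $\rho_0$ be the law of $(x+\xi)/2$, where $\xi\sim\mu$. By convexity,

$${\rm KL}(\rho_0\|\mu)=(K-1)\log2+E\big[U(\tfrac{x+\xi}2)-U(\xi)\big]\le K+U(x). \tag{8}$$

For (i), let $\rho_k=\rho_0P^k$ have mean $m_k$. We claim that

$$H(m_k,m_{k+1})\le{\rm KL}(\rho_k\|\mu)-{\rm KL}(\rho_{k+1}\|\mu). \tag{9}$$

Let $\xi_k\sim\rho_k$ and $Z\sim Q(\xi_k,\cdot)$. By the chain rule and the data processing inequality, the right side is at least $E\,{\rm KL}(\mathcal L(\xi_k\mid Z)\,\|\,B_Z)$.

If $\theta\sim\mathcal D(\beta)$ and $N=\sum_a\beta_a$, then $E(\sum_a v_a\theta_a)^{-N}=\prod_a v_a^{-\beta_a}$ for positive $v$. By the variational formula for entropy and Jensen's inequality, an absolutely continuous law $\sigma$ with mean $m$ therefore satisfies

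$${\rm KL}(\sigma\|\mathcal D(\beta))\ge\sum_a\beta_a\log v_a-N\log\sum_av_am_a .$$

With $v_a=\beta_a/(Nm_a)$ the right side is $N\,D(\beta/N,m)$. In our case $N=n+K\ge n$, so ${\rm KL}(\mathcal L(\xi_k\mid Z)\|B_Z)$ is at least the value of $H$ between the means of these two laws. Averaging over $Z$ and using the convexity of $H$ proves (9).

A Markov kernel contracts relative entropy by a factor no larger than the greatest total variation distance between two of its rows [DLM]. So ${\rm KL}(\rho_k\|\mu)$ is at least halved every $t_{\rm mix}$ steps. Apply (9) and the Cauchy–Schwarz inequality on each block of $t_{\rm mix}$ steps. Since $m_k\to\bar x$, we get

$$\sqrt{H(m_0,\bar x)}\le\sum_{j\ge0}\sqrt{2^{-j}\,t_{\rm mix}\,(K+U(x))}.$$

As $m_0=(x+\bar x)/2$, (2) gives $H(x,\bar x)\le CH(m_0,\bar x)$. This proves (i).

For (ii), let $u_a=(x_a-\bar x_a)/\bar x_a$, $\chi=\sum_au_a^2\bar x_a$ and $f(\xi)=\sum_au_a(\xi_a-\bar x_a)$. The Dirichlet covariance formula gives $E\,{\rm Var}(f\mid Z)\le\chi$ in stationarity, so ${\rm Var}_\mu f\le\tau\chi$.

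A log-concave random variable with second moment at most $1$ exceeds $r$ in absolute value with probability at most $e^{1-r}$ ([LV], Lemma 5.7). Hence $\int\exp(cf/\sqrt{\tau\chi})\,d\mu\le2$. The variational formula and (8) now give

$$\chi/2=\int f\,d\rho_0\le C\sqrt{\tau\chi}\,(K+U(x)).$$

Since $H(x,\bar x)\le\chi$, this proves (ii). ∎

**Proof of Theorem 3.** The lower bound is Lemma 5(i). We divide the upper bound into three claims.

**Claim 1.** $t_{\rm mix}\le Cn\log n$.

Let $\tilde w_{ia}=w_{ia}/\sum_{a'}w_{ia'}$ and $f(\theta)=\prod_i\sum_a\tilde w_{ia}\theta_a$. This is a convex combination of monomials of degree $n$. The integral of $\prod_a\theta_a^{S_a}$ over the simplex is proportional to $\prod_aS_a!$, which lies between $1$ and $n!$. So for every value $z$ of $Z$,

$$\frac{dB_z}{d\mu}\le\frac{n!\,\prod_a\theta_a^{S_a}}{f(\theta)} .$$

Under $B_z$, the numbers $E\log\theta_a$ differ from each other by at most $\Psi(n+1)-\Psi(1)\le1+\log n$. Also $\log f\ge\sum_{i,a}\tilde w_{ia}\log\theta_a$. Thus ${\rm KL}(B_z\|\mu)\le Cn\log n$. By convexity the same bound holds for the law of the chain after one step. Now apply Lemma 2, with $\Omega$ the interior of $\Sigma$ and $R^2=2n$.

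From now on we may assume that $K\le n$. Let $Z^{(0)},Z^{(1)},\dots$ be the successive imputations, and put

$$\bar U(z)=\int U\,dB_z,\qquad W(z)=\int D(y,x)\,B_z(dx).$$

By Lemma 4,

$$E[W(Z^{(k+1)})\mid Z^{(k)}=z]\le W(z)-\bar U(z)+K. \tag{10}$$

Averaging over $\pi$ shows that $\int U\,d\mu\le K$.

**Claim 2.** The first time $\zeta$ at which $\bar U(Z^{(\zeta)})\le2K$ satisfies $E\zeta\le CKT\log n$, from every start.

Let $\hat x_a=n(S_a+1)/(n+K)\ge1/2$ be the coordinates of the mean of $B_z$, and let $h=H(\hat x,y)$. By convexity, $h\le T(K+\bar U(z))$. The bounds on $\Psi$ give

$$W(z)\le D(y,\hat x)+\sum_a y_a/\hat x_a .$$

Let $A=\{a:\hat x_a<y_a/4\}$. A coordinate outside $A$ contributes at most $4+C(\sqrt{\hat x_a}-\sqrt{y_a})^2$ to the right side. A coordinate in $A$ contributes at most $Cy_a\log n$. Therefore

$$W(z)\le C\Big(K+h+\log n\sum_{a\in A}y_a\Big),\qquad\text{where }\ \sum_{a\in A}y_a\le4h. \tag{11}$$

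It follows that $W(z)\le\omega(v)$ for all $v\ge\max\{h,K\}$, where

$$\omega(v)=C\Big(v+\log n\sum_{y_a>0}\min\{y_a,\ 16v^2/y_a\}\Big).$$

The function $G(w)=\int_0^wdr/\max\{1,\omega^{-1}(r)\}$ is increasing and concave. Taking $v=2n$,

$$G(W(z))\le\int_0^{2n}\frac{\omega'(v)\,dv}{\max\{1,v\}}\le CK\log n .$$

Now take $v=T(K+\bar U(z))$, so that $G'(W(z))\ge1/v$. If $\bar U(z)>2K$, then by (10) the expected change in $W$ is at most $-v/(3T)$. By concavity, the expected change in $G(W)$ is then at most $-1/(3T)$. Optional stopping proves the claim.

**Claim 3.** If $\bar U(z)\le2K$ and $\rho_0=B_z$, then $\|\rho_0P^N-\mu\|\le1/8$ for $N\ge CKT\log n$.

Here $h\le3KT$, so $W(z)\le CKT\log n$ by (11). Summing (10) gives $\sum_{k=1}^N\int U\,d\rho_k\le CKN$ whenever $N\ge T\log n$. Let $\Omega$ be the set of interior points with $U<C_1K$. If $C_1$ is a large absolute constant, Markov's inequality gives the last two hypotheses of Lemma 2. By (3) we may take $R^2=CKT$, which is at most $Cn$.

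The density of $B_z$ with respect to the prior is $\binom{n+K-1}{n}$ times a multinomial probability, so it is at most $(n+1)^K$. The density of $\mu$ with respect to the prior is at least $e^{-U}$. Thus ${\rm KL}(B_z\|\mu)\le K\log(n+1)+2K$, and Lemma 2 proves the claim.

By Claim 2, $\zeta\le CKT\log n$ with probability at least $7/8$. The strong Markov property and Claim 3 complete the proof. ∎

Theorem 5 of [R] passes from the dynamical system to the Markov chain under a hypothesis of exponential convergence. We can now pass in both directions without such a hypothesis. The exact mean of one step is $M(x)$, where $M_a(x)=n(e_a(x)+1)/(n+K)$. Let $t_{\rm EM}$ be the least $k\ge1$ such that every orbit of $M$ started with all $x_a\ge1/2$ enters $\{U\le2K\}$ within $k$ steps. Let $V=K^{-1}\max\{H(x,y):U(x)\le2K\}$, which measures the size of this target set.

**Corollary 6.** *If $K\le n$, then*

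$$\frac{c\,(t_{\rm EM}+V)}{K\log n}\le t_{\rm mix}\le CK\,(t_{\rm EM}+V)\log^2n .$$

**Proof.** Lemma 4 gives $D(y,M(x))\le D(y,x)-U(x)+K$. The proof of Claim 2, with $x$, $U(x)$, $D(y,x)$ in place of $\hat x$, $\bar U$, $W$, then gives $t_{\rm EM}\le CKT\log n$. Also $V\le3T$. The lower bound follows from Theorem 3.

Conversely, let $\tilde U(x)=U(x)-\sum_a\log x_a$. Jensen's inequality gives

$$\tilde U(x)-\tilde U(M(x))\ge\sum_a(e_a(x)+1)\log\frac{M_a(x)}{x_a}\ge H(x,M(x)).$$

So $H(x,M^k(x))\le k\,(U(x)+K\log2n)$ if all $x_a\ge1/2$. A general $x\in\Sigma$ may be replaced by the point with coordinates $n(x_a+1)/(n+K)$. This raises $U$ by at most $K$, and the value of $H$ between the two points is at most $2K$. Hence $T\le C(t_{\rm EM}\log n+V)$, and Theorem 3 applies. ∎

**Remarks.**

1. Suppose the channel is fixed and invertible, and the observed frequencies are fixed and are fitted exactly by an interior point. Then $U\ge{\rm const}\cdot H(\cdot,y)$, so $T$ is bounded and we recover the $O(\log n)$ bound of [R]. The logarithm is needed in that setting, as [R] points out.

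2. For a fixed coin channel, suppose the proportion of positive results equals the false positive rate. Then near $y$ the function $U$ has order $x_1^2/n$, while $H$ has order $x_1$. So $T$ has order $\sqrt n$, which agrees with the time scale in [Ka]. This endpoint must therefore be left out of the second remark closing Section 3 of [R].

3. The factor $K$ in Theorem 3 cannot be removed. Suppose only two faces can produce the observed symbol, and they do so with equal probability. The imputations then form the uninformative coin chain, which has relaxation time $(n+2)/2$ by [DKS], whereas $T\le1+2n/K$. This example also shows that $n\log n$ is optimal up to the logarithm.

## 4. The mixing time and the relaxation time.

We now prove the main bound.

**Theorem 7.** *For every $n$, $K$, channel and data set, $T\le C\min\{K^{5/2}\tau^2,\sqrt{n\tau}\}$. Consequently*

$$t_{\rm mix}\le C\min\big\{K^{7/2}\tau^2,\ K\sqrt{n\tau},\ n\big\}\log n .$$

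Here is the reason for the square. Near $y$, the ratio $H/U$ is at most about $\tau$. Farther away, the effect on the data of moving the common faces can be hidden by raising the probability of a rare face. But a displacement $H$ can be hidden only by adding mass about $H/\tau$ to the rare faces. Each unit of that mass costs about $1/\tau$ in log-likelihood. This cost cannot be hidden in turn, because the channel has no negative entries.

**Proof.** Lemma 5(ii) and $H\le2n$ give $H(x,y)\le C\sqrt{n\tau}\,(K+U(x))$. So $T\le C\sqrt{n\tau}$.

For the other bound, extend $U$ to all nonnegative vectors by (1). For $x\in\Sigma$ and $\lambda>0$ we have $U(\lambda x)=U(x)+n\phi(\lambda)$ and $H(\lambda x,x)\le n\phi(\lambda)$. Hence Lemma 5(ii) holds for all nonnegative $x$, with a larger constant. In particular there is a number $\kappa=CK\tau\ge1$ such that, for all nonnegative $x$,

$$H(x,y)\ge K\kappa\quad\Longrightarrow\quad U(x)\ge K. \tag{12}$$

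Call a face $a$ *common* if $y_a\ge20K\kappa$, and *rare* otherwise. Put $b_a=\max\{y_a,20K\kappa\}$.

**Claim 1.** If $v\in\mathbf R^K$ is supported on the common faces, then $\sum_av_a^2/y_a\le5\kappa\sum_i\ell_i(v)^2$.

By homogeneity we may assume that $\sum_a v_a^2/y_a=5K\kappa$. Then $|v_a|\le y_a/2$, so $H(y+v,y)\ge K\kappa$ by (2). Also $|\ell_i(v)|\le1/2$, and $s_a=0$ on the support of $y+v$. By (12) and (1),

$$K\le U(y+v)\le\sum_i\ell_i(v)^2 ,$$

which is the claim.

**Claim 2.** Let $I_a=\{i:w_{ia}\ge1/(640\kappa b_a)\}$. Then for every face $a$,

$$s_a+\sum_{i\in I_a}w_{ia}\ge\frac1{160\kappa}.$$

If $a$ is common, Claim 1 gives $\sum_iw_{ia}^2\ge1/(5\kappa y_a)$. Since $\sum_iw_{ia}\le1$, the indices outside $I_a$ contribute at most $1/(640\kappa y_a)$ to this sum. The claim follows because $w_{ia}\le1/y_a$ for all $i$.

If $a$ is rare, add $4b_a=80K\kappa$ to the $a$'th coordinate of $y$. The resulting point has $H\ge b_a$, so (12) applies. Since $\phi(1+r)\le\min\{r,r^2\}$ for $r\ge0$, we get

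$$\frac1{80\kappa}\le s_a+\sum_iw_{ia}\min\{1,4b_aw_{ia}\}.$$

The indices outside $I_a$ contribute at most $1/(160\kappa)$, and the claim follows again.

**Claim 3.** For every $x\in\Sigma$, $H(x,y)\le C(\kappa^2U(x)+K^2\kappa^3)$.

Call $a$ *inflated* if $x_a\ge1280\kappa b_a$. If $a$ is inflated and $i\in I_a$, then $\ell_i(x)\ge w_{ia}x_a\ge2$. Moreover $\phi(r)\ge r/7$ for $r\ge2$. So Claim 2 and (1) give

$$\sum_{a\ {\rm inflated}}x_a\le160\kappa\Big(\sum_as_ax_a+\sum_{\ell_i(x)\ge2}\ell_i(x)\Big)\le C\kappa U(x).$$

Write $x-y=v+v'$, where $v$ is supported on the common faces which are not inflated, and $v'$ on the remaining faces. A rare face which is not inflated has $|x_a-y_a|\le CK\kappa^2$. Therefore

$$\sum_i|\ell_i(v')|\le\sum_a|v_a'|\le C(\kappa U(x)+K^2\kappa^2). \tag{13}$$

Since $-y\le v\le1280\kappa y$, we have $-1\le\ell_i(v)\le1280\kappa$. If $\ell_i(v)\le2$, we use the identity $\ell_i(v)=(\ell_i(x)-1)-\ell_i(v')$ and the inequality $\min\{r^2,|r|\}\le C\phi(1+r)$ to get

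$$\ell_i(v)^2\le C\big(\phi(\ell_i(x))+|\ell_i(v')|\big).$$

If $\ell_i(v)>2$, we use $x\ge v$ to get $\ell_i(x)\ge\ell_i(v)>2$, and so

$$\ell_i(v)^2\le C\kappa\,\ell_i(x)\le C\kappa\,\phi(\ell_i(x)).$$

Summing over $i$ and using (13), $\sum_i\ell_i(v)^2\le C(\kappa U(x)+K^2\kappa^2)$. By (2), $H(x,y)\le\sum_a v_a^2/y_a+\sum_a|v'_a|$. Claim 1 and (13) now prove Claim 3.

Finally, put $u=K+U(x)$. Claim 3 and Lemma 5(ii) give

$$\frac{H(x,y)}u\le C\kappa^2+C\min\Big\{\frac{K^2\kappa^3}u,\ \tau u\Big\}\le C\kappa^2+CK\kappa^{3/2}\tau^{1/2}\le CK^{5/2}\tau^2 .$$

This bounds $T$, and Theorem 3 gives the bound on $t_{\rm mix}$. ∎

A coin has no spare face with which to hide a displacement, and the square disappears.

**Proposition 8.** *If $K=2$, then $c\,\tau\le t_{\rm mix}\le C\,\tau\log n$.*

**Proof.** It suffices to show that $T\le C\kappa$, with $\kappa$ as above. Suppose $y_1\le y_2$, and write $x=y+(r,-r)$. By (2), $H(x,y)\le2\min\{r^2/y_1,|r|\}$.

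Suppose first that face 1 is common. For $|r|\le y_1/2$ we have $U(x)\ge\frac14\sum_i\ell_i(x-y)^2$, so Claim 1 above gives $r^2/y_1\le20\kappa U(x)$. By convexity, $|r|\le40\kappa U(x)$ for $|r|>y_1/2$.

Suppose next that face 1 is rare. Either $|r|\le4b_1=160\kappa$, or $r>4b_1$. In the second case (12) applies at $y+(4b_1,-4b_1)$, and convexity gives $r\le80\kappa U(x)$. ∎

## 5. The case of a four-element state space.

We now show that every behaviour allowed by Theorem 7 occurs. The examples have small relaxation time, and not merely small $\tau$. Their long burn-in is therefore invisible to the stationary autocorrelations of every function.

**Theorem 9.** *Let $n\ge4$, and let $1\le r\le r'\le\min\{r^2,\sqrt{nr}\}$. There are a channel with four inputs and four outputs, and a data set of size $n$, for which*

$$c\,r\le\tau\le t_{\rm rel}\le C\,r,\qquad\qquad c\,r'\le t_{\rm mix}\le C\,r'\log n .$$

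We need an upper bound on $t_{\rm rel}$ which can be much smaller than $T$. Roughly speaking, $T$ concerns the whole journey to $y$, while $t_{\rm rel}$ concerns the distance one must travel to reduce $U$ by one unit.

**Lemma 10.** *Let $K=4$ and $\Gamma\ge1$. Suppose that for every interior point $x$, with $u=1+U(x)$,*

$$\sum_a\min\Big\{\frac{(x_a-y_a)^2}{x_au^2},\ \frac{|x_a-y_a|}u\Big\}\le\Gamma. \tag{14}$$

*Then $t_{\rm rel}\le C\Gamma$.*

**Proof.** In polar coordinates about $y$, the measure $\mu$ is a mixture of laws on segments $x(t)$ which run from $y$ through the interior to the boundary. Each has a log-concave density $p(t)\propto t^2e^{-U}$ on $[0,1]$. Along such a segment every term of (1) is convex, nondecreasing, and zero at $t=0$. Integration by parts gives $\int Up\le\int tU'p\le3$. So the set $\Omega$ of interior points with $U<6$ carries at least half of the mass of each segment.

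We claim that on each segment

$$\min\{F,1-F\}\sqrt J\le C\sqrt\Gamma\,p. \tag{15}$$

Let $\delta=\min\{t,1-t,1/U'\}$. By (4), $\min\{F,1-F\}\le4t(1-t)p$. If $U'\ge4/t$, then $(\log p)'\le-U'/2$, and so $1-F\le2p/U'$. Thus in all cases $\min\{F,1-F\}\le16\,\delta p$. It remains to show that $\delta^2J\le C\Gamma$.

Write $\dot x=(x-y)/t$ for the velocity. The $i$'th observation contributes to $J$ the variance of $\dot x_a/x_a$ when $a$ has law $q_i(x)$. So the observations with $\ell_i(x)\ge1/2$ contribute at most $2\sum_a\dot x_a^2/x_a$ in total. We have $\delta|\dot x_a|\le x_a$, since $x(t\pm\delta)\ge0$. We also have $\delta|\dot x_a|\le2|x_a-y_a|/u$, since $u\le1+tU'\le2t/\delta$. By (14), these observations contribute at most $8\Gamma$ to $\delta^2J$.

If $\ell_i(x)<1/2$, then $t>1/2$ and $\frac d{dt}\phi(\ell_i)\ge1/(4\ell_i)$. Using $x\ge(1-t)y$, the contribution of this observation is

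$$t^{-2}\,{\rm Var}_{q_i}(y_a/x_a)\le4\sum_a\frac{w_{ia}y_a^2}{\ell_ix_a}\le\frac4{(1-t)\ell_i}.$$

These contributions sum to at most $16U'/(1-t)\le16/\delta^2$. This proves (15).

Let $A$ be a set of values of $Z$, and put $g=Q(\cdot,A)$ and $\epsilon=\int g(1-g)\,d\mu$. Then $\epsilon$ is the stationary probability that the chain of imputations steps from $A$ to its complement. Replacing $A$ by its complement if necessary, assume that $\int g\,d\mu_\Omega\le1/2$. On $\Omega$ we have $H(x,y)\le49\Gamma$, by (2) and (14). So (3) and Lemma 1 give $\int_\Omega g\,d\mu\le C\sqrt\Gamma\,\epsilon$.

Let $\tilde g=3g^2-2g^3$. Then $|\tilde g-g|\le g(1-g)$, and along a segment $|\tilde g'|\le6g(1-g)\sqrt J$. By (15),

$$\iint|\tilde g(t)-\tilde g(t')|\,p(t)p(t')\,dt\,dt'\le2\int|\tilde g'|\,F(1-F)\le C\sqrt\Gamma\int g(1-g)\,p .$$

Restrict $t'$ to the part of the segment in $\Omega$, and average over segments. This gives

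$$\int\tilde g\,d\mu\le2\int_\Omega\tilde g\,d\mu+C\sqrt\Gamma\,\epsilon .$$

Hence $\pi(A)=\int g\,d\mu\le C\sqrt\Gamma\,\epsilon$. The chain of imputations therefore has conductance at least $c/\sqrt\Gamma$. Its spectral gap is at least half the square of its conductance [SJ]. ∎

**Proof of Theorem 9.** Choose

$$m=\max\{1,\lfloor n/(4r)\rfloor\},\qquad s=\max\{r/r',\ m/n,\ m^{-1/2}\},\qquad \varepsilon=\frac{3m}{2n-m}.$$

Then $m\le n/4$, $s\le1$ and $\varepsilon\le3/7$. Up to absolute constant factors, $n/m$ and $1/\varepsilon$ equal $r$, and $n/(ms)$ equals $r'$. Take the channel

$$(p_{ab})=\begin{pmatrix}1-\varepsilon&\varepsilon&0&0\\ 1-\varepsilon&0&\varepsilon&0\\ 0&1&0&0\\ 0&0&1-s&s\end{pmatrix},$$

and let the four symbols be observed $n-2m$, $m$, $m$ and $0$ times. The point

$$y=\Big(\frac m{2\varepsilon},\ \frac m\varepsilon,\ \frac m2,\ 0\Big)$$

lies in $\Sigma$ and fits these counts exactly, so it maximizes the likelihood. Formula (1) becomes

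$$U(x)=(n-2m)\,\phi(A_1)+m\,\phi(A_2)+m\,\phi(A_3)+sx_4,$$

where

$$A_1=\frac{x_1+x_2}{y_1+y_2},\qquad A_2=\frac{\varepsilon x_1+x_3}m,\qquad A_3=\frac{\varepsilon x_2+(1-s)x_4}m .$$

Faces 3 and 4 can absorb the effect of a large transfer from face 2 to face 1. The likelihood thus has a long ridge, which is tilted by the term $sx_4$.

We begin with the lower bounds. At $x=y+(y_1/\sqrt m)(1,-1,0,0)$ we have $U\le1/2$ and $H(x,y)\ge cn/m$. So $\tau\ge cn/m$, by Lemma 5(ii). At the far end of the ridge, $x=(y_2,y_1,0,m/2)$, we have $U=-m\log(1-s/2)\le ms$ and $H(x,y)\ge cn$. Since $ms\ge1$, this gives $T\ge cn/(ms)$.

For the upper bounds, fix $x\in\Sigma$ with $U=U(x)<\infty$. Put $v=x-y$ and $\Theta=\sqrt{mU}+U/s$. Then $x_4\le U/s$, and $m|A_j-1|\le C\Theta$ for $j=2,3$. We have the equations

$$\varepsilon v_2=m(A_3-1)-(1-s)x_4,\qquad \varepsilon v_1+v_3=m(A_2-1),\qquad v_1+v_3=-v_2-x_4 .$$

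Solving them gives

$$|v_a|/y_a\le C\,\Theta/m,\qquad a=1,2,3. \tag{16}$$

Together with (2) and $H\le2n$, this yields

$$H(x,y)\le C\Big(\frac{nU}m+n\min\Big\{1,\frac{U^2}{(ms)^2}\Big\}+\frac Us\Big)\le\frac{Cn}{ms}\,U .$$

So $T$ has order $n/(ms)$, and Theorem 3 gives both bounds on $t_{\rm mix}$.

It remains to check (14). Since $s\ge m^{-1/2}$, we have $\Theta\le2u\sqrt m$. We bound the $a$'th term of (14) in four cases.

(1) If $a=4$, the term is at most $x_4/u\le1/s$.

(2) If $a\le3$ and $x_a\ge y_a/4$, then by (16) the term is at most $Cy_a\Theta^2/(mu)^2\le Cn/m$.

(3) If $a=3$ and $x_3<y_3/4$, then (16) forces $\Theta\ge cm$, and so $U\ge cms$. The term is at most $y_3/u\le C/s$.

(4) If $a\le2$ and $x_a<y_a/4$, then some $A_j$ lies outside $[0.9,1.1]$. For otherwise $x_1,x_2\le1.1y_2$ and $x_1+x_2\ge1.35y_2$, so that both are at least $y_2/4$. Hence $U\ge cm$, and the term is at most $Cn/m$.

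As $1/s\le n/m$, Lemma 10 gives $t_{\rm rel}\le Cn/m$. ∎

Theorems 7 and 9, with the inequalities $\tau\le t_{\rm rel}\le Ct_{\rm mix}$, give the statement announced in the Introduction.

**Corollary 11.** *There is a sequence of models with $K=4$ and $n\to\infty$ such that $t_{\rm rel}=n^{\alpha+o(1)}$ and $t_{\rm mix}=n^{\beta+o(1)}$ if and only if*

$$0\le\alpha\le\beta\le\min\{2\alpha,(1+\alpha)/2\}.$$

*For each $n\ge4$, the supremum of $t_{\rm mix}/t_{\rm rel}$ over all models with $K=4$ lies between $c\,n^{1/3}$ and $C\,n^{1/3}\log n$.*

**Remarks.**

1. Corollary 11 holds for every fixed $K\ge4$, with constants depending on $K$. Indeed, adding faces which never produce an observed symbol leaves the chain of imputations unchanged. Proposition 8 settles $K=2$. We have not determined the possible exponents for $K=3$.

2. We do not claim that the power $K^{7/2}$ in Theorem 7 is optimal. Nor do we know whether the bound $Cn\log n$ can be improved to $Cn$.

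3. *Other priors.* A Dirichlet prior with positive integer parameters $a_1,\dots,a_K$ gives the same chain as the uniform prior with $a_j-1$ extra noiseless observations of face $j$. The results of Sections 3 and 4 therefore hold for such priors, once these observations are included in $U$ and in $n$.
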